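# Randomization and Replication in Two-way Sparse Reduced-rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the design should be chosen in a multiple response regression whose coefficient matrix has low rank and few nonzero rows and columns. Without computational constraints, every well conditioned design is rate optimal. For polynomial-time estimators the choice matters. Spending half of the budget on replicates of a few random runs allows a fast estimator to attain the exact minimax rate, with no condition on the signal strength. Under the bipartite planted clique hypothesis, a polynomial gap remains for every deterministic design and for every design with bounded sparse Riesz constants. We also determine, up to subpolynomial factors, the optimal trade-off between polynomial-time accuracy and the number of random bits in the design, for all ranks, sparsity levels and squared Schatten-$q$ losses with $q\in[1,2]$.

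## 1 Introduction

The theory of sparse regression usually takes the design as given and asks that it be well conditioned on sparse vectors. Orthogonal and i.i.d. designs are the standard examples. In a perturbation or stimulation experiment, however, the investigator decides which inputs to apply in each run and then records many outputs at once. One can then ask which design is best.

Consider the model
$$Y=XA+Z, \tag{1}$$
where $X$ is $n\times p$, $A$ is $p\times m$, and $Z$ has i.i.d. $N(0,\sigma^2)$ entries. We fix the experimental budget by requiring each column of $X$ to have norm at most one. For $1\le r\le s\wedge k$, $s\le p$ and $k\le m$, let
$$\Theta=\{A:\ \operatorname{rank}(A)\le r,\ A \text{ has at most } s \text{ nonzero rows and } k \text{ nonzero columns}\}.$$
The loss is the squared Schatten norm $L_q(A,\widehat A)=\|\widehat A-A\|_{s_q}^2$, with $q\in[1,2]$.

Ma, Ma and Sun (2014) call this model two-way sparse reduced-rank regression. For designs with bounded sparse Riesz constants, they identify the benchmark rate $\sigma^2r^{2/q-1}\Psi$, where
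$$\Psi=r(s+k)+s\log\frac{ep}{s}+k\log\frac{em}{k}.$$
Their fast estimator reaches it up to a logarithm if, among other conditions,
$$\sigma_r^2(A)\gtrsim\sigma^2\big(n+k\sqrt{n\log(p\vee m)}\big). \tag{2}$$
The rate does not involve $n$, yet (2) becomes more demanding as $n$ grows. Spreading a fixed budget over more distinct runs appears to hurt. This suggests our question: *which design is best when the estimator must run in polynomial time, and can the design alone remove the need for a signal condition?*

**Main contributions.** First, we show that it can. Take any well conditioned design and move half of its budget to replicates of $O(r)$ random runs. A simple estimator then attains $\sigma^2r^{2/q-1}\Psi$ over all of $\Theta$, with no logarithmic loss. No design and no estimator has a better rate.

Second, we determine how much randomization is needed. Put $k_*=k\wedge r\sqrt m$. Among designs drawn from a list of $N$ matrices, the best polynomial-time rate is, up to subpolynomial factors,
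$$\sigma^2r^{2/q-1}\Big(\Psi+k_*\sqrt{s/N}\Big). \tag{3}$$
The same formula holds for designs with unlimited randomness whose squared upper sparse Riesz constant is of order $N$. The upper bound is unconditional. The lower bound assumes the bipartite planted clique hypothesis.

For illustration, let $r=1$, $\sigma=1$, $p=m$ and $s=k=m^\alpha$ with $0<\alpha\le1/2$. Ignoring factors $m^{o(1)}$, the minimax rate is $k$, and the polynomial-time rates are as follows.

| Design | Polynomial-time rate |
|---|---|
| Orthogonal | at least $k^2$ |
| I.i.d. signs, $n$ rows | at least $k(k\wedge\sqrt n)$ |
| Best deterministic design | $k^{3/2}$ |
| Best design with bounded sparse Riesz constants | $k^{3/2}$ |
| Best design drawn from a list of $N\le k$ | $k^{3/2}/\sqrt N$ |
| Randomized and replicated | $k$ |

If the entries of $X$ are scaled to $\pm1$, these errors are divided by $n$. A fixed accuracy thus takes at least $k^2$ i.i.d. runs, about $k^{3/2}$ runs of the best deterministic design, and about $k$ runs of ours.

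**Connection to the literature.** Bunea, She and Wegkamp (2012) studied low rank combined with row sparsity. For two-way sparsity, Yang, Ma and Buja (2016) treated the orthogonal design, and Yu, Gupta and Kolar (2020) analyzed thresholded gradient descent. These two guarantees need a strong signal or an accurate starting point. Computational barriers for the orthogonal design are due to Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Zhang, Wainwright and Jordan (2014) constructed a particular hard design for univariate regression. Our lower bound must instead hold for the most favorable design in a class.

The closest idea to our construction is due to Arias-Castro (2012), who replicated a few random sign measurements to test whether a single vector is zero. We combine it with subspace embeddings (Sarlós, 2006). Bahmani and Romberg (2016) and Foucart et al. (2020) obtained tractable recovery from nested measurements. For doubly sparse matrices their measurements mix the columns of $A$, which no design in (1) can do. Our construction with few random bits uses subspace designs (Guruswami and Xing, 2013; Forbes and Guruswami, 2015), of which Apers et al. (2026) gave a robust version. We prove the variant needed here. To our knowledge, the trade-off (3) is new even for $N=1$, as is a polynomial-time procedure attaining $\Psi$ on all of $\Theta$.

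**Organization.** Section 2 describes the designs and estimators, and Section 3 states their guarantees and the lower bounds. Section 4 discusses limitations. Section 5 contains the proofs.

**Notation.** We write $M_{I*}$ and $M_{*J}$ for row and column submatrices, $M'$ for the transpose, and $\sigma_i(M)$ for the $i$th largest singular value. The set of $a\times b$ matrices with orthonormal columns is $O(a,b)$. The sparse Riesz constants $\kappa_-(t;X)$ and $\kappa_+(t;X)$ are the minimum and maximum of $\|Xv\|$ over unit vectors with at most $t$ nonzero entries. A *sign matrix* with $h$ rows has entries $\pm h^{-1/2}$, and it is *random* if the signs are independent and fair. Set $\ell=\log(epm)$. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

## 2 Methodology

### 2.1 Main Algorithm

A *design* is a random matrix $X$ with column norms at most one, independent of $Z$ and observed by the statistician. The matrix $A$ is fixed before $X$ is drawn. Deterministic designs are a special case. We treat $\sigma$ and the upper bounds $s,k,r$ as known.

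Our designs stack $Q$ blocks and divide by $\sqrt Q$. After rescaling, a block $G$ yields the response $GA$ plus independent noise of variance $\tau^2=Q\sigma^2$. Such a design can be realized by replication. Rescale the $h$ rows of a sign block to have entries $\pm n^{-1/2}$ and run each of them $n/(Qh)$ times. The replicate sums are sufficient and reproduce the response of the block.

Each design contains a fixed *main block* $X_0$, with response $Y_0$, satisfying the following condition.

**Condition 1.** The columns of $X_0$ have norm at most one. For some $K\ge1$ and $s_*=\lceil4K^8\rceil s$,
$$K^{-1}\le\kappa_-(3s_*;X_0)\le\kappa_+(3s_*;X_0)\le K.$$

Our first design adds one *pilot block*, a random sign matrix $G_1$ with $h$ rows and response $Y_1$. For $h$ of order $r$, the pilot is in general too small to identify $A$. It does preserve lengths on the column space of $A$, and its noise occupies only $h$ dimensions. This suffices for screening the responses and estimating the row space. The screen, project and regress pattern below is that of Ma, Ma and Sun (2014).

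> **Algorithm 1: Estimation with a replicated pilot**
>
> 1. Form $\widehat M$ by keeping the $k$ columns of $Y_1$ of largest norm and setting the others to zero. Let $V\in O(m,r)$ hold its $r$ leading right singular vectors.
> 2. Regress $Y_0V$ on $X_0$ as in Section 2.2, obtaining $\widehat B\in\mathbb R^{p\times r}$.
> 3. Output $\widehat A=\widehat BV'$.

### 2.2 Group Sparse Regression

We use iterative hard thresholding with an enlarged support, following Jain, Tewari and Kar (2014). Let $\mathcal H$ keep the $s_*\wedge p$ rows of largest norm. Given a response $W$, start from $B^0=0$ and iterate
$$B^{t+1}=\mathcal H\big(B^t+K^{-2}X_0'(W-X_0B^t)\big). \tag{4}$$
Stop after $\lceil2K^4\log(1+\|W\|_F/\tau)\rceil$ steps.

### 2.3 Limited Randomization

Suppose the design must be drawn from a public list of $N\le s$ matrices. Then $A$ may be chosen so that some small pilots miss it, while large pilots carry more noise. We therefore use pilots of geometrically increasing size.

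Let $C_1,C_2$ be large absolute constants. Let $h_1$ be the smallest power of two with $h_1\ge C_1\ell(r+s/N)$. Put $h_j=2^{j-1}h_1$, and let $\nu$ be the first index with $h_\nu\ge C_1\ell s$. Then $\nu\le C\ell$ and $h_\nu\le C\ell s$.

To prepare the list, draw independent random sign matrices $G_j^{(i)}\in\mathbb R^{h_j\times p}$ for $i\in[N]$ and $j\in[\nu]$. Also draw a random sign matrix $X_0$ whose number of rows is a power of two between $C_1\ell s$ and $2C_1\ell s$. These matrices are then held fixed.

The experiment draws $\iota$ uniformly from $[N]$. Its $Q=2\nu+1$ blocks are $X_0$ and two copies of each $G_j=G_j^{(\iota)}$, with responses $Y_j$ and $\widetilde Y_j$. It can be realized with $O(s\ell^2)$ two-level runs.

> **Algorithm 2: Estimation with multiscale pilots**
>
> 1. Let $U_j$ hold the $r$ leading left singular vectors of $Y_j$. Select column $l$ if, for some $j$,
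> $$\|(\widetilde Y_j)_{*l}\|^2>\tau^2\big(h_j+C_2\sqrt{h_j\ell}\big)\quad\text{or}\quad\|U_j'(\widetilde Y_j)_{*l}\|^2>C_2\tau^2(r+\ell).$$
> 2. Form $\widehat M$ by setting the unselected columns of $Y_\nu$ to zero. Let $V$ hold its $r$ leading right singular vectors.
> 3. Apply steps 2 and 3 of Algorithm 1.

Both algorithms run in time polynomial in $n,p,m$ and $\log(1+\|Y\|_F/\sigma)$.

## 3 Theoretical Properties

We say that a design and an estimator *attain* $\epsilon$ under $L_q$ if
$$\inf_{A\in\Theta}\mathbb P\{L_q(A,\widehat A)\le\epsilon\}\ge0.9.$$
The probability covers the design, the noise and any randomness in the estimator.

### 3.1 Minimax Upper Bounds

**Theorem 1.** *Assume Condition 1. Let $x\ge1$ and $C_0(r+x)\le h\le2C_0(r+x)$, where $C_0$ is a large absolute constant. For every $A\in\Theta$, with probability at least $1-3e^{-x}$, Algorithm 1 satisfies*
$$L_q(A,\widehat A)\le C\sigma^2r^{2/q-1}(\Psi+kx)\qquad\text{for all }q\in[1,2].$$
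*Here $C$ depends only on $K$. In particular, the choice $x=4$ attains $C\sigma^2r^{2/q-1}\Psi$.*

The theorem assumes nothing about the singular values of $A$.

**Theorem 2.** *Let $1\le N\le s$. With probability at least $0.9$, the list prepared in Section 2.3 has the following properties. Each of its members satisfies $\kappa_+^2(s;X)\le CN$, and Algorithm 2 attains*
$$C\ell^3\sigma^2r^{2/q-1}\big(\Psi+k_*\sqrt{s/N}\big)$$
*simultaneously for all $q\in[1,2]$.*

One list serves all of $\Theta$, so $A$ may depend on the list.

### 3.2 Minimax Lower Bounds

The pilots can have very large Riesz constants, so the lower bound of Ma, Ma and Sun (2014) does not cover them. The next result uses only the budget constraint, as Candès and Davenport (2013) did for sparse vectors.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $q\in[1,2]$, no design and estimator attain $c\sigma^2r^{2/q-1}\Psi$.*

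**Remark 1.** Least squares over $\Theta$ attains this rate for any fixed $X$ with $\kappa_-(2s;X)$ bounded below. To see this, let $P_I$ project onto the span of $X_{*I}$. The basic inequality gives
$$\|X(\widehat A-A)\|_F\le2\max_{|I|\le2s,\,|J|\le2k}\Big(\sum_{i\le2r}\sigma_i^2(P_IZ_{*J})\Big)^{1/2}.$$
Each term in the maximum is 1-Lipschitz in $Z$ and has mean at most $C\sigma\sqrt{r(s+k)}$. Gaussian concentration and a union bound give $C\sigma\sqrt\Psi$. Thus the advantage of the pilot, at the level of rates, is purely computational.

### 3.3 Computational Lower Bounds

The bipartite planted clique problem concerns a $D\times m$ binary matrix. Under the null, its entries are independent fair bits. Under the alternative, a uniformly chosen $a\times b$ submatrix is set to one. We use the bipartite case of Conjecture 2.3 of Brennan and Bresler (2020), in its non-uniform form.

**Hypothesis 1.** Suppose $m^c\le D\le m^C$ for some constants $c,C>0$, and $a=o(\sqrt D)$, $b=o(\sqrt m)$. No randomized polynomial-time test with polynomial-size advice has error probabilities summing to at most $1/2$ for all large $m$.

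Advice is used only to store the parameters and information about the design. We follow the convention of treating real arithmetic, singular value decompositions and Gaussian sampling as exact. See Ma and Wu (2015) for the discretization of such reductions.

**Theorem 4.** *Assume Hypothesis 1. Let $m\to\infty$ with $n\vee p\le m^{O(1)}$, where all parameters may depend on $m$ and $N\ge1$. Suppose that one of the following holds.*

- *(a) $X$ takes at most $N$ values, and $D_*=s/N$.*
- *(b) $\kappa_+^2(s;X)\le N$ with probability tending to one, and $D_*=s/N$.*
- *(c) $X$ has orthonormal columns or is a random sign matrix, and $D_*=n\wedge p\wedge(s/r)^2$.*

*Then, for any fixed $\delta>0$ and $q\in[1,2]$, no randomized polynomial-time estimator attains*
$$m^{-\delta}\sigma^2r^{2/q-1}\big(\Psi+k_*\sqrt{D_*}\big)$$
*for all large $m$.*

**Remark 2.** Theorem 2 and parts (a) and (b) establish (3). The gap closes when $N$ reaches $sk_*^2/\Psi^2$, so $\lceil\log_2s\rceil$ random bits always suffice up to logarithmic factors in the error. In the example of Section 1, $(1-o(1))\log_2s$ bits are also necessary. In that example a design closing the gap must allow $\kappa_+^2(s;X)=s^{1-o(1)}$, nearly the largest value that the budget permits.

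**Remark 3.** If $k=m$, then $k_*\sqrt s\le r\sqrt{ms}\le\Psi$, and a deterministic design suffices. The need for randomization therefore arises from sparsity of the responses.

**Remark 4.** Take a random sign design with $r=1$, $k\le\sqrt m$ and $n\le p\wedge s^2$, and suppose that $k\sqrt n$ exceeds $\Psi$ by a power of $m$. For every small $\delta$, the reduction uses only rank-one matrices with $\sigma_1^2(A)\ge m^{-\delta}\sigma^2k\sqrt n$. Hence the term $k\sqrt n$ in (2) cannot be reduced by a polynomial factor for these designs.

## 4 Conclusion and Discussion

Designs with the same minimax rate can differ polynomially in what a fast estimator achieves. Replication concentrates the signal in few dimensions, and randomization prevents the coefficient matrix from avoiding those dimensions. Formula (3) gives the cost of limiting either resource.

The results have several limitations. Theorem 4 uses the unbalanced bipartite hypothesis, and we do not know how to derive it from the ordinary planted clique hypothesis. The factor $\ell^3$ in Theorem 2 has not been optimized, and its list is obtained by sampling. The procedures use upper bounds on $s,k,r$, and they require that the design can be chosen and that replicates have independent noise. For observational data, it would be useful to characterize the polynomial-time rate of each individual design.

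## 5 Proofs

We use the following standard facts (Vershynin, 2018, Chapters 4–8).

**(F1)** Let $H\in\mathbb R^{a\times b}$ have independent, centered, isotropic rows whose sub-Gaussian norms are bounded by an absolute constant. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|H'H-aI\|_{\rm op}\le C\big(\sqrt{a(b+x)}+b+x\big).$$
This covers standard Gaussian matrices, and also $\sqrt h\,GU$ for a random sign matrix $G$ with $h$ rows and a fixed orthonormal $U$.

**(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2x}$ with probability at most $e^{-x}$. For a standard Gaussian $\Xi\in\mathbb R^{a\times b}$ and fixed $M$, we have $\mathbb E\|M\Xi\|_{\rm op}\le\|M\|_F+\sqrt b\|M\|_{\rm op}$. If $a\ge b$, then $\mathbb E\sigma_b(\Xi)\ge\sqrt a-\sqrt b$.

**(F3)** If $\xi$ has independent fair $\pm1$ entries and $\Pi$ is an orthogonal projection of rank $t$, the Hanson–Wright inequality gives $\mathbb P(\|\Pi\xi\|^2\le t/4)\le2e^{-ct}$.

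### 5.1 Proof of Theorem 1

Rescale so that $\tau=1$, and put $P=VV'$.

**Analysis of the regression step.** In both algorithms, $V$ is independent of the noise in $Y_0$. Conditionally on $V$, the matrix $Y_0V$ equals $X_0AV$ plus standard Gaussian noise, and $AV$ has at most $s$ nonzero rows. Also
$$\widehat A-A=(\widehat B-AV)V'-A(I-P),$$
and this matrix has rank at most $2r$. Proposition 1 in Section 5.5 therefore gives, with probability at least $1-e^{-x}$,
$$L_q(A,\widehat A)\le(2r)^{2/q-1}\Big\{\|A(I-P)\|_F^2+C_K\Big(rs+s\log\frac{ep}s+x\Big)\Big\}. \tag{5}$$

**Analysis of $V$.** By (F1), with probability at least $1-e^{-x}$, we have $\|G_1v\|\ge\|v\|/2$ on the column space of $A$. Put $M=G_1A$. Since $\widehat M$ is a closest matrix to $Y_1$ with at most $k$ nonzero columns,
$$\|\widehat M-M\|_F\le2\max_{|J|\le2k}\|(Y_1-M)_{*J}\|_F\le C\sqrt{kh+k\log(em/k)+x}.$$
The last step holds with probability at least $1-e^{-x}$, by (F2) and a union bound.

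As $\operatorname{rank}(M)\le r$, the Eckart–Young theorem gives $\|\widehat M(I-P)\|_F\le\|\widehat M-M\|_F$. Hence
$$\|A(I-P)\|_F\le2\|M(I-P)\|_F\le4\|\widehat M-M\|_F.$$
Substitute into (5) and use $h\le2C_0(r+x)$ and $\tau^2=2\sigma^2$. ∎

### 5.2 Proof of Theorem 2

**Analysis of the list.** For a subspace $F$ of dimension $\rho\le r$, let $\beta(G,F)$ count how many of the $\rho$ singular values of $G$ restricted to $F$ are below $1/4$.

**Lemma 1.** *If $C_1$ is large enough, the following holds with probability at least $0.99$. For every $j$ and every subspace $F$ of dimension $\rho\in[r]$ supported on $s$ coordinates,*
$$\sum_{i=1}^N\beta(G_j^{(i)},F)<\frac{C_1\rho s\ell}{h_j}.$$

*Proof.* Fix $j$ and $\rho$, drop the index $j$, and put $t=\lceil C_1\rho s\ell/h\rceil$. If the claim fails, there are a set $S$ of size $s$, a matrix $U\in O(s,\rho)$, integers $0\le t_i\le\rho$ with sum $t$, and matrices $O_i\in O(\rho,t_i)$ such that $\|G^{(i)}_{*S}UO_i\|_{\rm op}\le1/4$ for all $i$.

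The set $O(a,b)$ has an operator norm $\epsilon$-net, contained in $O(a,b)$, of size at most $(3/\epsilon)^{ab}$. Take $\epsilon=1/(8\sqrt s)$ and replace $U$ and the $O_i$ by their nearest net points. Since $\|G^{(i)}_{*S}\|_{\rm op}\le\sqrt s$, each operator norm is then at most $1/2$, and so
$$\sum_i\|G^{(i)}_{*S}UO_i\|_F^2\le t/4.$$
For fixed choices, the left side is $h^{-1}\|\Pi\xi\|^2$, where $\xi$ collects the signs and $\Pi$ is a projection of rank $ht$. By (F3), this event has probability at most $2e^{-cht}$.

The number of choices is at most
$$p^sN^t(24\sqrt s)^{\rho(s+t)}\le e^{C\ell\rho(s+t)}\le e^{2Cht/C_1},$$
because $ht\ge C_1\rho s\ell$ and $h\ge C_1r\ell$. Here $C$ does not depend on $C_1$. For large $C_1$, the failure probability is thus at most $2e^{-cht/2}\le2e^{-cC_1\ell/2}$. Sum over the $r\nu$ pairs $(j,\rho)$. ∎

Next apply (F1) with $x=Cs\ell$ and a union bound over supports and blocks. With probability at least $0.99$, the block $X_0$ satisfies Condition 1 with $K=2$, and
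$$\kappa_+^2(s;G_j^{(i)})\le C(1+s\ell/h_j)\le CN\qquad\text{for all }i,j.$$
Since $X'X$ averages the Gram matrices of the blocks, $\kappa_+^2(s;X)\le CN$.

Fix a list with all these properties. Lemma 1 gives
$$\mathbb E_\iota\,\beta(G_j,F)\le\dim(F)\,\frac{h_1}{h_j},\qquad\kappa_-(s;G_\nu)\ge\frac14. \tag{6}$$
The second inequality holds for every $\iota$, since for $\rho=1$ and $j=\nu$ the sum in Lemma 1 is less than one.

**Analysis of the screening step.** Fix $A\in\Theta$ and rescale so that $\tau=1$. The next lemma is a one-sided perturbation bound of the kind studied by Cai and Zhang (2018).

**Lemma 2.** *Given $\iota$, with probability at least $1-2e^{-h_j}$,*
$$\|(I-U_jU_j')G_jA\|_{\rm op}^2\le e_j^2:=C\big(h_j+\sqrt{h_jm}\big).$$

*Proof.* Write $Y_j=G_jA+Z_j$. Let the span of $V_0\in O(m,r)$ contain the row space of $A$. Then
$$Y_jY_j'-(m-r)I=(Y_jV_0)(Y_jV_0)'+E,\qquad E=Z_j(I-V_0V_0')Z_j'-(m-r)I.$$
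By (F1), with the stated probability, $\|E\|_{\rm op}\le C(h_j+\sqrt{h_jm})$ and $\|Z_jV_0\|_{\rm op}^2\le Ch_j$.

By Weyl's inequality, the $(r+1)$th eigenvalue of the left side is at most $\|E\|_{\rm op}$. Thus every unit vector $w$ orthogonal to $U_j$ satisfies $\|w'Y_jV_0\|^2\le2\|E\|_{\rm op}$. Finally, $\|w'G_jA\|\le\|w'Y_jV_0\|+\|Z_jV_0\|_{\rm op}$. ∎

Let $z_{jl}$ be the noise in column $l$ of $\widetilde Y_j$. It is independent of $U_j$. By Gaussian and chi-square tail bounds, the following hold for all $j,l$ with probability at least $0.99$:
$$\big|\|z_{jl}\|^2-h_j\big|\le C_2\sqrt{h_j\ell},\qquad|z_{jl}'G_jA_{*l}|\le C_2\sqrt\ell\,\|G_jA_{*l}\|,\qquad\|U_j'z_{jl}\|^2\le C_2(r+\ell).$$
At a further cost of $0.01$, Lemma 2 holds for every $j$, and the restriction of $Z_\nu$ to the nonzero columns of $A$ has operator norm at most $C\sqrt{h_\nu+k}$. We work on these events.

No zero column of $A$ is selected. Let $R$ be $A$ with the selected columns set to zero. An unselected column fails both tests at every level. Expanding the square in the first test, with $h_j\ge\ell$, and using the triangle inequality in the second gives
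$$\|G_jR_{*l}\|^2\le C\sqrt{h_j\ell},\qquad\|U_j'G_jR\|_F^2\le f^2:=Ck(r+\ell) \tag{7}$$
for all $j,l$. We bound $R$ in two ways.

*Bound by columns.* For a nonzero column $A_{*l}$, let $j(l)$ be the first level with $\|G_jA_{*l}\|\ge\|A_{*l}\|/4$. It exists by (6), and $\mathbb P_\iota\{j(l)=j\}\le h_1/h_{j-1}$ for $j\ge2$. By (7),
$$\|R\|_F^2\le\xi_1:=C\sum_{l:A_{*l}\ne0}\sqrt{h_{j(l)}\ell}.$$
The variable $\xi_1$ depends only on $\iota$, and
$$\mathbb E\xi_1\le Ck\sqrt\ell\Big(\sqrt{h_1}+\sum_{j\ge2}\sqrt{h_j}\,\frac{h_1}{h_{j-1}}\Big)\le Ck\sqrt{h_1\ell}. \tag{8}$$

*Bound by singular values.* Let $F$ be the column space of $A$ and $\beta_j=\beta(G_j,F)$. Let $\Pi_j$ project onto the span of those right singular vectors of $G_j|_F$ whose singular values are at least $1/4$. Then $\|G_jv\|\ge\|\Pi_jv\|/4$ on $F$, and $R-\Pi_jR$ has rank at most $\beta_j$. Hence, for $i\ge1$,
$$\sigma_{i+\beta_j}(R)\le4\sigma_i(G_jR)\le4\big(e_j+f/\sqrt i\big).$$
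The second step splits $G_jR$ along $U_j$ and uses Lemma 2 and (7).

For $i\in[r]$, take the first level $j$ with $\beta_j\le i/2$. It exists since $\beta_\nu=0$, and it gives $\sigma_i^2(R)\le C(e_j^2+f^2/i)$. A level $j\ge2$ is used only by indices $i<2\beta_{j-1}$. Therefore
$$\|R\|_F^2\le\xi_2:=C\Big(re_1^2+\sum_{j=2}^\nu\beta_{j-1}e_j^2+f^2\log(er)\Big).$$
By (6) and $\nu\le C\ell$,
$$\mathbb E\xi_2\le C\big(r\ell h_1+r\sqrt{h_1m}+rk\ell^2\big). \tag{9}$$

Use (8) if $k\le r\sqrt m$, and (9) otherwise. Since $h_1\le C\ell(r+s/N)$, Markov's inequality shows that, outside a further event of probability $0.01$,
$$\|R\|_F^2\le C\ell^2\big(r(s+k)+k_*\sqrt{s/N}\big). \tag{10}$$

**Analysis of $V$.** As only nonzero columns are selected, $\widehat M=G_\nu(A-R)+\bar Z$ with $\|\bar Z\|_{\rm op}\le C\sqrt{h_\nu+k}$. The first term has rank at most $r$, so $\|\widehat M(I-P)\|_{\rm op}\le\|\bar Z\|_{\rm op}$. It follows that $\|G_\nu(A-R)(I-P)\|_{\rm op}\le2\|\bar Z\|_{\rm op}$. By (6),
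$$\|A(I-P)\|_F\le\|R\|_F+8\sqrt r\,\|\bar Z\|_{\rm op}\le\|R\|_F+C\sqrt{r(s\ell+k)}.$$
Combine this with (10) and with (5) for $x=4$. The total failure probability is below $0.1$. Restoring $\tau^2\le C\ell\sigma^2$ completes the proof. ∎

### 5.3 Proof of Theorem 3

As in Ma, Ma and Sun (2014), the packing must spread its differences over $r$ singular directions.

**Lemma 3.** *There is a finite set $\mathcal W\subset\Theta$ with $|\mathcal W|\ge2$ and $\log|\mathcal W|\ge c\Psi$, whose members have operator norm at most one and pairwise squared Frobenius distances at least $cr$.*

*Proof.* We give two constructions in the first $r$ columns.

At least half of all $s\times r$ matrices with $\pm1$ entries have operator norm at most $C\sqrt s$. By Hoeffding's inequality, a Hamming ball of radius $sr/4$ contains at most a fraction $e^{-sr/8}$ of all such matrices. Greedy selection, started from a pair $\pm W$, gives at least $2\vee(e^{sr/8}/2)$ separated matrices with this norm bound. Dividing by $C\sqrt s$ yields a packing of log-cardinality at least $sr/16$.

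Next suppose $g=\lfloor p/s\rfloor\ge16$. A Hamming ball of radius $s/2$ in $[g]^s$ has at most $2^sg^{s/2}\le g^{3s/4}$ points. So there are at least $g^{s/4}$ words at pairwise distance greater than $s/2$. Given a word $w$, place for each $i\in[s]$ the entry $\lceil s/r\rceil^{-1/2}$ in row $(i-1)g+w_i$ and column $1+(i\bmod r)$. The columns have disjoint supports and norms at most one. The pairwise squared distances are at least $s/\lceil s/r\rceil\ge r/2$, and the log-cardinality is at least $cs\log(ep/s)$. If $g<16$, the first construction already has this size.

Repeat both constructions with $(m,k)$ in place of $(p,s)$ and transpose. Take the largest of the four packings. ∎

*Proof of Theorem 3.* A difference $\Delta$ of distinct members of $\mathcal W$ has $\|\Delta\|_{\rm op}\le2$. Thus $\|\Delta\|_{s_q}^q\ge\|\Delta\|_F^2/2$, and $\|\Delta\|_{s_q}\ge cr^{1/q}$.

Let $W$ be uniform on $\mathcal W$, and let $S$ be a diagonal matrix of independent fair signs, both independent of $X$. Put $A=\theta SW$ with $\theta^2=\sigma^2\log|\mathcal W|/(2r)$. Averaging over $S$ gives
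$$\mathbb E\|XA\|_F^2=\theta^2\,\mathbb E\sum_i\|X_{*i}\|^2\|W_{i*}\|^2\le\theta^2r.$$
The conditional mutual information therefore satisfies
$$I(W;Y\mid X,S)\le\frac{\mathbb E\|XA\|_F^2}{2\sigma^2}\le\frac14\log|\mathcal W|.$$

Suppose an estimator attains $c'\theta^2r^{2/q}$ for a small enough $c'$. Given $S$, nearest point decoding then recovers $W$ with probability at least $0.9$. By Fano's inequality, the mutual information is at least $0.9\log|\mathcal W|-0.33$. This contradicts the last display because $|\mathcal W|\ge2$. Finally, $\theta^2r^{2/q}\ge c\sigma^2r^{2/q-1}\Psi$. ∎

### 5.4 Proof of Theorem 4

We may take $\delta<1$. Put $\Phi=k_*\sqrt{D_*}$, and suppose that an estimator attains the stated error. Theorem 3 forces, for large $m$,
$$\Phi\ge cm^\delta\Psi\ge cm^\delta rk.$$
Hence the estimator attains $2m^{-\delta}\sigma^2r^{2/q-1}\Phi$, and $cm^{2\delta}r^2\le D_*\le p$. Set
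$$D=\lfloor D_*/8\rfloor,\qquad a=\lfloor m^{-\delta/8}\sqrt D\rfloor,\qquad b=\lfloor(k/r)\wedge m^{1/2-\delta/8}\rfloor.$$
These positive integers meet the conditions of Hypothesis 1, and
$$rab\ge cm^{-\delta/4}\Phi,\qquad ab/r\ge cm^{3\delta/4}. \tag{11}$$
We construct a test for this planted clique problem.

**A subspace that the design does not amplify.**

**Lemma 4.** *There is a random $p\times D$ matrix $\Gamma$, independent of $X$, such that with probability tending to one,*
$$\|X\Gamma\|_{\rm op}\le C_3,\qquad\sigma_D(\Gamma)\ge1/4, \tag{12}$$
*where $C_3$ is absolute. Moreover, $\Gamma B$ has at most $s$ nonzero rows whenever $B$ has at most $ra$.*

*Proof.* In case (c), take the first $D$ columns of the identity. Then (12) follows from orthonormality, or from (F1) and $D\le n$. Also $ra\le r\sqrt D\le s$.

In the other cases put $s_1=\lceil s/2\rceil$. We first find a fixed $O\in O(p,s_1)$, supported on the first $s$ rows, such that $\|XO\|_{\rm op}^2\le2N$ with probability tending to one. In case (b), any $O$ with this support works. In case (a), sum $X_{*[s]}'X_{*[s]}$ over the possible values of $X$. The sum has trace at most $Ns$, so at least $s_1$ of its eigenvalues are at most $2N$. Use the corresponding eigenvectors. In both cases $\|XO\|_F^2\le s$.

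Let $\Gamma=O\Xi/\sqrt{s_1}$ for a standard Gaussian $\Xi\in\mathbb R^{s_1\times D}$. We have $D\to\infty$ and $D\le s/(8N)\le s_1/4$. By (F2), with probability tending to one, $\sigma_D(\Xi)\ge\sqrt{s_1}-\frac32\sqrt D\ge\sqrt{s_1}/4$ and
$$\|XO\Xi\|_{\rm op}\le\sqrt s+2\sqrt{2ND}\le2\sqrt s.$$
These bounds give (12). ∎

**Gaussianization.** This step follows Ma and Wu (2015). Put $\lambda=\log m$ and $\mu=1/\lambda$. Let $\varphi_0,\varphi_1$ be the densities of $N(0,1)$ and $N(\sqrt2\mu,1)$. Let $f_1$ be $\varphi_1$ conditioned on the set $\{\varphi_1\le1.5\varphi_0\}$. The conditioning removes mass at most $e^{-c\lambda^2}$, so $f_0=2\varphi_0-f_1$ is a density for large $m$. Both densities are at most $2\varphi_0$ and can be sampled by rejection.

Replace each input bit $i$ by an independent draw from $f_i$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\sqrt2\mu,1)$, up to total variation $e^{-c\lambda^2}$. Now add and subtract an independent standard Gaussian matrix and divide by $\sqrt2$. Up to total variation $o(1)$, this gives
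$$W_1=\mu B_1+Z_1,\qquad W_2=\mu B_1+Z_2,$$
with independent standard Gaussian $Z_1,Z_2$. Here $B_1=0$ under the null, and $B_1=u_1v_1'$ is the indicator of the planted submatrix under the alternative. It suffices to analyze this Gaussian experiment.

**The test.** Draw $X$ and $\Gamma$, and accept the null if (12) fails. Otherwise draw independent indicators $B_i=u_iv_i'$ of uniform $a\times b$ submatrices for $2\le i\le r$. With $H=X\Gamma/C_3$ and a fresh standard Gaussian $Z_3$, form
$$Y=\sigma H\Big(W_1+\mu\sum_{i=2}^rB_i\Big)+\sigma(I-HH')^{1/2}Z_3.$$
Compute $\widehat A$ from $(X,Y)$, and put $\widehat B=C_3(\sigma\mu)^{-1}\Gamma^+\widehat A$, where $\Gamma^+$ is the pseudoinverse. Obtain $\widetilde B$ by truncating the singular values of $\widehat B$ at $\varrho=\lambda\sqrt{ab}$. Reject the null if
$$\langle\widetilde B,W_2\rangle>\lambda\|\widetilde B\|_F.$$
Under the null, $W_2$ is independent of $\widetilde B$, so the rejection probability tends to zero.

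**Analysis under the alternative.** Put $B=\sum_{i=1}^rB_i$ and $A=\sigma\mu\Gamma B/C_3$. Lemma 4 and $rb\le k$ show that $A\in\Theta$, and $A$ is independent of $X$. On (12), conditionally on $X$, $\Gamma$ and the $B_i$, the matrix $Y$ follows (1) exactly. By (11), with probability at least $0.9-o(1)$,
$$\|\widehat B-B\|_{s_q}^2\le C\lambda^2m^{-\delta}r^{2/q-1}\Phi\le\epsilon^2r^{2/q}\varrho^2,\qquad\epsilon=Cm^{-3\delta/8}. \tag{13}$$

Let $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$. Their row sums are binomial with means $ra/D\le1$ and $rb/m\le1$. With probability at least $1-(D+m)(e/\lambda)^\lambda=1-o(1)$, all these sums are at most $\lambda$. The column sums are $a$ and $b$, so on this event
$$\|U\|_{\rm op}^2\le a\lambda,\qquad\|V\|_{\rm op}^2\le b\lambda,\qquad\|B\|_{\rm op}\le\varrho. \tag{14}$$

Let $\mathcal E$ be the event that (12)–(14) hold, and put $\Delta=\widetilde B-B$. On $\mathcal E$, the matrix $\widetilde B$ is the Frobenius projection of $\widehat B$ onto a convex set containing $B$, and $\|\Delta\|_{\rm op}\le2\varrho$. The projection inequality and Hölder's inequality give
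$$\|\Delta\|_F^2\le\langle\widehat B-B,\Delta\rangle\le\epsilon r^{1/q}\varrho\,(2\varrho)^{2/q-1}\|\Delta\|_F^{2-2/q}.$$
Thus $\|\Delta\|_F^2\le2\epsilon r\varrho^2$ for large $m$, and
$$\sum_{i=1}^r\langle\Delta,B_i\rangle^2\le\|U'\Delta V\|_F^2\le2\epsilon r\lambda^4(ab)^2.$$
So at most $8\epsilon\lambda^4r$ indices satisfy $|\langle\Delta,B_i\rangle|>ab/2$.

The $B_i$ are i.i.d., the estimator sees them only through their sum, and $\mathcal E$ is symmetric in them. By exchangeability,
$$\mathbb P\big(\mathcal E\cap\{|\langle\Delta,B_1\rangle|>ab/2\}\big)\le8\epsilon\lambda^4=o(1).$$
All entries of the $B_i$ are nonnegative, so $\langle B,B_1\rangle\ge ab$. On $\mathcal E$ we also have $\|\widetilde B\|_F\le\|B\|_F+\|\Delta\|_F\le2\sqrt r\varrho$. Hence, with probability at least $0.9-o(1)$,
$$\frac{\mu\langle\widetilde B,B_1\rangle}{\|\widetilde B\|_F}\ge\frac{\sqrt{ab/r}}{4\lambda^2}\ge2\lambda,$$
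where the last step uses (11). Since $Z_2$ is independent of $(\widetilde B,B_1)$, the test rejects with probability at least $0.9-o(1)$.

The two error probabilities thus sum to at most $0.1+o(1)$. This sum is an average over $X$, so some fixed value of $X$ does at least as well. Store that value, the parameters and the matrix $O$ of Lemma 4 as advice. The resulting polynomial-time test contradicts Hypothesis 1. ∎

### 5.5 A Result on Group Hard Thresholding

The following argument is standard. We include it to obtain the exact logarithm in Theorem 1.

**Proposition 1.** *Assume Condition 1. Let $W=X_0B+Z$, where $B\in\mathbb R^{p\times r}$ has at most $s$ nonzero rows and $Z$ has i.i.d. $N(0,\tau^2)$ entries. With probability at least $1-e^{-x}$, the output $\widehat B$ of (4) satisfies*
$$\|\widehat B-B\|_F^2\le C_K\tau^2\big(rs+s\log(ep/s)+x\big),$$
*where $C_K$ depends only on $K$.*

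*Proof.* Let $P_I$ project onto the span of $(X_0)_{*I}$, and set $\zeta=\max_{|I|\le3s_*}\|P_IZ\|_F$. By (F2) and a union bound, $\zeta^2$ obeys the claimed bound with the stated probability.

Let $\bar B$ be the argument of $\mathcal H$ in (4). Let $S$ be the row support of $B$ and $T$ the set of retained rows. Let $I$ be the union of $S$, $T$ and the row support of $B^t$. Condition 1 gives
$$\|(\bar B-B)_{I*}\|_F\le(1-K^{-4})\|B^t-B\|_F+\zeta.$$

Every row of $\bar B$ in $S\setminus T$ is no longer than any row in $T\setminus S$, where $B$ vanishes. Also $|S\setminus T|\le(s/s_*)|T\setminus S|$. Therefore
$$\|\bar B_{(S\setminus T)*}\|_F\le\sqrt{s/s_*}\,\|(\bar B-B)_{I*}\|_F.$$
Since $\sqrt{s/s_*}\le K^{-4}/2$, we obtain
$$\|B^{t+1}-B\|_F\le\|(\bar B-B)_{I*}\|_F+\|\bar B_{(S\setminus T)*}\|_F\le(1-K^{-4}/2)\|B^t-B\|_F+\tfrac32\zeta.$$

Iterating gives $\|B^t-B\|_F\le e^{-t/(2K^4)}\|B\|_F+3K^4\zeta$. Finally, $X_0B=P_SW-P_SZ$ implies $\|B\|_F\le K(\|W\|_F+\zeta)$. At the stopping time, the first term is therefore at most $K(\tau+\zeta)$. ∎
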